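# Generic Termination of Proactive Active Set Identification in Dual Decomposition: A Threshold of Six Constraints for Random Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proactive method of Dai, Bourdais and Guéguen solves a quadratic program by running dual gradient ascent and testing whether the currently violated constraints form the optimal active set. We ask which step size rules make this test succeed. We consider strictly convex nondegenerate problems whose reduced dual Hessian has its spectrum in a given interval, outside a null set of data.

For independent, identically distributed steps that are locally stable and bounded away from zero and infinity, there is a dichotomy. If the law contracts all eigenvalues of the interval at the same rate, as the arcsine law does, then almost surely every convergent run succeeds when at most six constraints bind. With seven or more, a run can converge and never succeed. Every other law can fail with two. The threshold arises because the limit directions of the residual are exactly the combinations of at most three eigenvectors.

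Replacing the random numbers by a van der Corput sequence removes the threshold. With a safeguard, this rule converges at the Chebyshev rate and terminates for any number of constraints. In the successful cases, the unmodified primal iterates also satisfy all inequalities after finitely many steps.

*Keywords:* Quadratic programming, Dual decomposition, Active set, Random step sizes, Finite termination

## 1. Introduction

Dual decomposition is a standard way to solve quadratic programs in predictive control and resource allocation. Its weakness is that the primal iterates are guaranteed to satisfy the constraints only in the limit. Existing remedies bound the violation, often after averaging [2, 3], or tighten the constraints [4].

Dai, Bourdais and Guéguen [1] make use of the violations. Their proactive optimal active set identification method (POASIM) takes the constraints violated or attained by the current primal iterate as a candidate active set, and tests it by a linear program. They point out that the test is not guaranteed ever to succeed.

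Identification theory does not decide when it does. Classical results [5], and recent ones for degenerate problems [6], show that inactive constraints are eventually satisfied and that strongly active constraints eventually have positive multipliers. POASIM needs all active constraints to be violated *at the same iteration*. Feasibility needs all of them to be satisfied at the same iteration. Both events depend on the signs of residuals that tend to zero, and hence on the direction of approach.

This direction is known for steepest descent, where it settles in the span of two eigenvectors [7, 8]. For random steps, the work we know of concerns the rate: inverse steps with the arcsine law attain the Chebyshev rate on quadratics [9, 10] and on separable convex functions [11]. That rate is also attained by low-discrepancy steps [9] and by Chebyshev steps, for which stable orderings are known [12, 13].

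In this paper, we determine how the step size rule governs the candidate sets. The main contributions are threefold. They hold for almost every problem satisfying the nondegeneracy and spectral conditions of Assumption 1.

First, for arcsine steps and all other *equalizing* laws, we find the limit directions of the residual (Theorem 1). This determines exactly which candidate sets a convergent run proposes infinitely often (Theorem 2).

Second, we classify stable independent step size rules. Equalizing laws make convergent runs terminate almost surely with up to six binding constraints, and six is sharp. All other laws can fail with two (Corollary 1 and Theorem 3). The number six combines Pólya's distinction between two- and three-dimensional random walks with Gordan's theorem of the alternative.

Third, we give a deterministic rule with the same rate and no threshold (Theorem 4), and a safeguard that removes the convergence hypothesis (Proposition 2). To our knowledge, these are the first termination guarantees for POASIM. They are qualitative, and Remark 1 shows that exponentially many tests can be necessary.

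This paper is organized as follows. Section 2 sets up the problem. Section 3 attaches a spectral index to each candidate set. Section 4 treats random step sizes, Section 5 gives rules without a threshold, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_0$ is the number of nonzero entries of $x$. We write $A\oplus C=(A^T,C^T)^T$. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $U_J$ consists of the columns of $U$ indexed by $J$. The *limit directions* of a sequence of nonzero vectors $x^k$ are the limit points of $x^k/\|x^k\|$. Finally, $\Sigma_s=\{x\in\mathbb R^N:\|x\|=1,\ \|x\|_0\le s\}$.

## 2. Problem statement and fundamentals

In this section, we describe the problem and the iteration, and reduce the candidate sets to sign patterns of a linear process.

### 2.1. Problem statement

Consider, with $R$ positive definite,

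$$\min_y\ \tfrac12 y^TRy\quad\text{s.t.}\quad Ay=b,\quad Cy\le d. \tag{1}$$

The equalities may be absent. Let $\mathcal A^*$ be the set of inequalities active at the solution, and let $m=|\mathcal A^*|$. The set $\mathcal B$ of *binding* constraints consists of $\mathcal A^*$ and the equalities, and $N=|\mathcal B|$. Put

$$E=A\oplus C,\qquad q=b\oplus d,\qquad G=ER^{-1}E^T,\qquad H=G_{\mathcal B\mathcal B}.$$

Numbers $0<\mu<L$ are fixed throughout.

**Assumption 1.** Problem (1) is feasible and $m\ge1$. The binding rows of $E$ are linearly independent, the multipliers of $\mathcal A^*$ are positive, and the eigenvalues of $H$ lie in $(\mu,L)$.

The optimal multiplier $z^*$ is then unique, and $z^*_{\mathcal B}=-H^{-1}q_{\mathcal B}$. For given dimensions and given $\mathcal A^*$, the data $(R,E,q)$ satisfying Assumption 1 form an open set. *Almost every problem* refers to Lebesgue measure on these sets.

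### 2.2. Dual iteration and main objective

For a multiplier $z$, let $y(z)=-R^{-1}E^Tz$. The dual gradient is the residual $r(z)=Ey(z)-q=-Gz-q$. Let $\Pi$ replace negative inequality multipliers by zero. We study iteration (5) of [1] with a common step for all multipliers:

$$z^{k+1}=\Pi\big(z^k+\alpha_k r(z^k)\big),\qquad y^k=y(z^k). \tag{2}$$

The steps always lie in a compact subinterval of $(0,\infty)$. A *run* is the whole infinite sequence. It *converges* if $z^k\to z^*$.

**Definition 1 (Candidate set).** The set proposed at iteration $k$ is $\mathcal A^k=\{i: C_iy^k\ge d_i\}$.

The linear program of POASIM looks for a KKT point at which the constraints of $\mathcal A^k$ are tight and the other inequality multipliers vanish. Under Assumption 1, it succeeds exactly when $\mathcal A^k=\mathcal A^*$. At the other extreme, $\mathcal A^k=\emptyset$ means $Cy^k<d$. The main objective is to decide which step size rules produce these two events.

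### 2.3. Candidate sets near the solution

Write $H=V\operatorname{diag}(h_1,\dots,h_N)V^T$, where $V$ is orthogonal with columns $v_j$. Let $U$ be the $m\times N$ matrix of the rows of $V$ indexed by $\mathcal A^*$, so that $UU^T=I$. Define

$$x^k=V^TH(z^*-z^k)_{\mathcal B},\qquad p_k(h)=\prod_{l<k}(1-\alpha_lh),\qquad \mathbf p^k=\big(p_k(h_j)\big)_{j=1}^N .$$

**Lemma 1.** *On a convergent run, for all large $k$, the entries of $z^k$ outside $\mathcal B$ vanish and*

$$x_j^{k+1}=(1-\alpha_kh_j)x_j^k,\qquad \mathcal A^k=\{i\in\mathcal A^*:(Ux^k)_i\ge0\}. \tag{3}$$

PROOF. For $i\notin\mathcal B$, we have $z_i^k\to0$, while $\alpha_kr_i(z^k)$ is eventually below a negative constant. Hence $z_i^k=0$ and $i\notin\mathcal A^k$ for large $k$. It follows that $r_{\mathcal B}(z^k)=H(z^*-z^k)_{\mathcal B}=Vx^k$. The multipliers of $\mathcal A^*$ have positive limits, so $\Pi$ eventually leaves them unchanged. This gives (3). ■

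**Lemma 2.** *Fix $z^0$ and the step sequence. For almost every problem:*

1. *the $h_j$ are distinct, and $\alpha_kh_j\ne1$ for all $j,k$;*
2. *every square submatrix of $U$ is nonsingular;*
3. *$x_j^k\ne0$ for all $j,k$.*

PROOF. The map from the data to $(H,z^*_{\mathcal B})$ is a submersion, since the binding rows have full rank. Preimages of null sets are therefore null. In particular, a property of almost every spectrum holds for almost every problem, which gives item 1.

Under Lebesgue measure on symmetric matrices, the eigenvector matrix is distributed by Haar measure, up to signs and order. A minor does not vanish identically on either component of the orthogonal group, as signed permutation matrices show. This gives item 2.

For item 3, each application of $\Pi$ acts as a diagonal matrix with entries $0$ and $1$. Fix such matrices for the first $k$ steps, use them in place of $\Pi$, and call the resulting iterate $\tilde z^k$. There are countably many choices of $k$ and of these matrices.

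The scaling $(R,q)\mapsto(R/\tau,\tau q)$ multiplies $r$ by $\tau$ and preserves $z^*$ and $V$. Thus $v_j^T(z^*-\tilde z^k)_{\mathcal B}$ is a polynomial in $\tau$. At $\tau=0$, the vector $\tilde z^k$ belongs to a countable set independent of the problem. So for almost every problem, all these polynomials are nonzero at $\tau=0$. Each scaling orbit of such problems has only countably many points at which item 3 fails. Fubini's theorem completes the proof. ■

For random steps, Fubini's theorem shows that items 1–3 hold almost surely for almost every problem. On a convergent run, the two lemmas give

$$x^k=W\mathbf p^k\quad\text{for all large }k, \tag{4}$$

where $W$ is an invertible diagonal matrix depending on the run.

## 3. Spectral index of a candidate set

In this section, we count the eigenvectors needed to produce a given sign pattern. For $\mathcal S\subseteq\mathcal A^*$, let $O_{\mathcal S}\subset\mathbb R^m$ be the open orthant that is positive on $\mathcal S$ and negative elsewhere.

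**Definition 2 (Index).** The index of $\mathcal S$ is $s(\mathcal S)=\min\{\|x\|_0: Ux\in O_{\mathcal S}\}$.

Note that $s(\emptyset)=s(\mathcal A^*)$.

**Lemma 3.** *Suppose that all square submatrices of $U$ are nonsingular. If $x\neq0$ and $Ux$ lies in the closure of $O_{\mathcal S}$, then $\|x\|_0\ge s(\mathcal S)$.*

PROOF. Let $J$ be the support of $x$. If $|J|\ge m$, then $U_J$ is surjective and the claim follows. Otherwise, $Ux$ has at most $|J|-1$ zero entries, and the corresponding rows of $U_J$ are independent. A small perturbation of $x$ supported on $J$ gives these entries the required signs. ■

**Proposition 1.**

(a) *Under the hypothesis of Lemma 3, every $\mathcal S$ satisfies $s(\mathcal S)\le\lceil N/2\rceil$. If $m\ge2$, then also $s(\mathcal S)\le m-1$.*

(b) *Let $V_0=\frac2N\mathbf 1\mathbf 1^T-I$. For every orthogonal $V$ sufficiently close to $V_0$, each nonzero $x$ with $Vx\ge0$ has $\|x\|_0\ge\lceil N/2\rceil$.*

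PROOF. (a) After changing signs of rows, $O_{\mathcal S}$ is the positive orthant. By Gordan's theorem, the range of $U_J$ misses this orthant exactly when $U_J^Tw=0$ for some nonzero $w\ge0$.

Take $|J|=\lceil N/2\rceil$. If the range of $U_J$ meets the orthant, we are done. Otherwise, take $w$ as above. Then $x=U^Tw$ vanishes on $J$ and satisfies $Ux=w$. Lemma 3 gives $s(\mathcal S)\le\lfloor N/2\rfloor$.

Next, suppose that $s(\mathcal S)\ge m\ge2$. For $|J|=m-1$, let $w_J$ be the vector of signed maximal minors of $U_J$. It spans the null space of $U_J^T$ and has no zero entry. By Gordan's theorem, all its entries have the same sign. The Cauchy–Binet formula gives

$$\sum_Jw_Jw_J^T=\operatorname{adj}(UU^T)=I.$$

The left side has positive off-diagonal entries, a contradiction.

(b) The matrix $V_0$ is orthogonal. Let $|J|<N/2$, and let $\mathbf 1_{J^c}$ be the indicator vector of the complement of $J$. Then

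$$w=V_0\mathbf 1_{J^c}=\tfrac{2(N-|J|)}N\mathbf 1-\mathbf 1_{J^c}$$

has positive entries and is orthogonal to the columns indexed by $J$. Hence no nonzero combination of these columns is nonnegative. By compactness of the unit sphere, this persists near $V_0$. ■

**Lemma 4.** *Suppose that a run converges, that the conclusions of Lemma 2 hold, and that the limit directions of $\mathbf p^k$ form the set $\Sigma_s$. Then the sets proposed infinitely often are exactly the $\mathcal S\subseteq\mathcal A^*$ with $s(\mathcal S)\le s$.*

PROOF. The map $x\mapsto Wx/\|Wx\|$ is a homeomorphism of the sphere that maps $\Sigma_s$ onto itself. By (4), the limit directions of $x^k$ also form $\Sigma_s$.

If $s(\mathcal S)\le s$, some limit direction $x$ has $Ux\in O_{\mathcal S}$. This orthant is open, so (3) gives $\mathcal A^k=\mathcal S$ infinitely often. Conversely, suppose that $\mathcal A^k=\mathcal S$ infinitely often. Then $\mathcal S\subseteq\mathcal A^*$, and $Ux$ lies in the closure of $O_{\mathcal S}$ for some $x\in\Sigma_s$. Lemma 3 gives $s(\mathcal S)\le s$. ■

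## 4. Termination under random step sizes

In this section, the inverse steps $t_k=1/\alpha_k$ are independent, with a common law $\nu$ of compact support in $(0,\infty)$. Put

$$\gamma(h)=\int\log|1-h/t|\,d\nu(t).$$

For almost every $h$, the integrand is square integrable, by Fubini's theorem. For such $h$, the law of large numbers gives $k^{-1}\log|p_k(h)|\to\gamma(h)$ almost surely.

**Definition 3.** The law $\nu$ is *stable* if $\gamma<0$ almost everywhere on $(\mu,L)$. It is *equalizing* if $\gamma$ is almost everywhere constant there.

The arcsine law has density $1/(\pi\sqrt{(L-t)(t-\mu)})$ on $(\mu,L)$. It is stable and equalizing, with $\gamma=\log\rho$ [11, Lemma 2.2], where

$$\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$$

is the Chebyshev rate. The support of every equalizing law contains $[\mu,L]$. Indeed, on an open interval missing the support, $\gamma''(h)=-\int(t-h)^{-2}d\nu(t)<0$.

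### 4.1. Limit directions of the residual

We use Stone's local limit theorem [14] in the following form. Let $S_k$ be a centered random walk in $\mathbb R^\ell$ with finite covariance. Suppose that the characteristic function of its increment has modulus less than one away from the origin. Then for each fixed cube $Q$,

$$k^{\ell/2}\,\mathbb P(S_k\in a+Q)=\operatorname{vol}(Q)\,\varphi(a/\sqrt k)+o(1) \tag{5}$$

uniformly in $a$, where $\varphi$ is the centered normal density with that covariance.

**Theorem 1.** *Let $\nu$ be equalizing. For almost every $(h_1,\dots,h_N)\in(\mu,L)^N$, the limit directions of $\mathbf p^k$ almost surely form the set $\Sigma_3$.*

PROOF. Take distinct $h_j$ at which the logarithms are square integrable and $\gamma$ has its constant value. For any set of indices, the differences of the numbers $\log|p_k(h_j)|$ from one of them form a centered random walk.

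This walk satisfies the hypothesis of (5). A nontrivial linear combination of its increments has the form $\sum_j\xi_j\log|t-h_j|$ with $\xi\neq0$. This function is continuous away from the $h_j$ and unbounded near one of them. Since the support of $\nu$ contains $[\mu,L]$, the combination is not almost surely confined to an arithmetic progression.

Let $\Omega$ be the set of limit directions. It is closed.

*Step 1: $\Omega\subseteq\Sigma_3$.* Fix four indices and an integer $M$. By (5) with $\ell=3$, the probability that the four logarithms are within $M$ of one another is $O(k^{-3/2})$. By the Borel–Cantelli lemma, this happens only finitely often. Hence no point of $\Omega$ has four nonzero entries.

*Step 2: each $J$ with $|J|=\min(3,N)$ is the support of a point of $\Omega$.* The case $N=1$ is immediate. Otherwise, fix $j_0\in J$ and put $\ell=|J|-1\le2$. Let $X_k$ and $Y_k$ collect the numbers $\log|p_k(h_j)/p_k(h_{j_0})|$ for $j\in J\setminus\{j_0\}$ and for $j\notin J$, respectively. Consider

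$$F_k=\{\|X_k\|_\infty\le1,\ \text{every entry of }Y_k\text{ is at most }-\sqrt k\}.$$

The box $[-1,1]^\ell\times[-2\sqrt k,-\sqrt k]^{N-1-\ell}$ contains at least $\lfloor\sqrt k\rfloor^{N-1-\ell}$ disjoint half-open unit cubes. Applying (5) to each of them gives $\mathbb P(F_k)\ge ck^{-\ell/2}$ for large $k$, with $c>0$. For $k<l$, independence and (5) give

$$\mathbb P(F_k\cap F_l)\le\mathbb P(\|X_k\|_\infty\le1)\,\mathbb P(\|X_{l-k}\|_\infty\le2)\le c'k^{-\ell/2}(l-k)^{-\ell/2}.$$

Since $\ell\le2$, the series $\sum_k\mathbb P(F_k)$ diverges. Moreover,

$$\sum_{k,l\le n}\mathbb P(F_k\cap F_l)=O\Big(\big(\textstyle\sum_{k\le n}\mathbb P(F_k)\big)^2\Big).$$

By the Kochen–Stone lemma [15], infinitely many $F_k$ occur with positive probability. This event is invariant under finite permutations of the steps, so it has probability one by the Hewitt–Savage law [16]. A limit direction along these times has support exactly $J$.

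*Step 3: $\Omega$ is invariant under further steps.* Let $B$ belong to a countable base of the sphere, and let $\mathcal T\subset(\mu,L)$ be an open interval with rational endpoints. Then $\nu(\mathcal T)>0$, and $t_k$ is independent of the past. By the conditional Borel–Cantelli lemma [16], the following holds almost surely for all such pairs. If $\mathbf p^k/\|\mathbf p^k\|\in B$ infinitely often, then $t_k\in\mathcal T$ at infinitely many of those times.

By continuity, $\Omega$ is therefore invariant, after normalization, under $x\mapsto((1-h_j/t)x_j)_j$ for every $t\in(\mu,L)\setminus\{h_1,\dots,h_N\}$.

*Step 4: $\Sigma_3\subseteq\Omega$.* Let $\bar x\in\Omega$ have support $J$ as in Step 2. Choose nonzero numbers $\omega_i$ and a small $\eta>0$. Apply Step 3 successively with $t=h_i+\eta\omega_i$, for $i\in J$. Entries outside $J$ remain zero, and entry $j\in J$ is multiplied by

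$$\eta\omega_jc_j+O(\eta^2),\qquad c_j=h_j^{-1}\prod_{i\in J\setminus\{j\}}(1-h_j/h_i)\ne0 .$$

Letting $\eta\downarrow0$ shows that the direction of $(\omega_jc_j\bar x_j)_{j\in J}$ belongs to $\Omega$. This is an arbitrary direction with support $J$. Taking closures, and the union over $J$, completes the proof. ■

### 4.2. Termination criterion

**Theorem 2.** *Let $\nu$ be equalizing and fix $z^0$. For almost every problem, the following holds almost surely. If the run converges, then the sets proposed infinitely often are exactly the $\mathcal S\subseteq\mathcal A^*$ with $s(\mathcal S)\le3$.*

PROOF. Combine Lemmas 2 and 4 with Theorem 1. ■

**Corollary 1.** *In the setting of Theorem 2, suppose that $N\le6$, or that $m\le4$ with any number of equalities. Then almost surely a convergent run proposes every subset of $\mathcal A^*$ infinitely often. In particular, POASIM terminates, and $Cy^k<d$ for infinitely many $k$.*

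PROOF. Every index is at most three, by Proposition 1(a), or trivially when $m=1$. ■

When there are no equalities, the iterates with $Cy^k<d$ are feasible. Their duality gap $-(z^k)^Tr(z^k)$ tends to zero. Thus the iteration itself delivers a certified feasible $\epsilon$-suboptimal point for every $\epsilon>0$.

For $N\geq3$, at most $\binom N3(m^2-m+2)$ of the $2^m$ subsets have index at most three. Indeed, $m$ planes through the origin cut $\mathbb R^3$ into at most $m^2-m+2$ regions.

### 4.3. Sharpness of the threshold

Theorem 2 allows finitely many proposals of a set with large index. The next result shows that there may be none.

**Theorem 3.** *Let $\nu$ be stable. Say that a run* fails *if it converges and $\mathcal A^k\ne\mathcal A^*$ for every $k\ge0$.*

(a) *If $\nu$ is equalizing, then for each $N\ge7$ there is a nonempty open set of problems with $N$ constraints, all of them active inequalities, such that for almost every one of them the run from $z^0=0$ fails with positive probability.*

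(b) *If $\nu$ is not equalizing, then there is a set of positive measure of problems with two constraints, both active inequalities, for which the run from $z^0=\mathbf 1$ fails with positive probability.*

PROOF. In both parts $U=V$ and $r(z^k)=Vx^k$. An iteration succeeds exactly when $Vx^k\ge0$.

(a) *Step 1: a region from which failure is likely.* Let $V$ be as in Proposition 1(b), and let the spectrum be as in the proof of Theorem 1, with $\gamma(h_j)<0$. We claim that there is $\eta>0$ with the following property. From any state satisfying

$$\|x^0\|<\eta,\qquad |x_j^0|<\eta|x_1^0|\quad(j\ge2), \tag{6}$$

the run fails with probability at least $1/2$.

By compactness, there is $c>0$ such that every nonzero $x$ with $Vx\ge0$ has four entries of modulus at least $c\|x\|$. Consider the linear process $x_j^k=p_k(h_j)x_j^0$. Success at time $k$ puts one of finitely many three-dimensional walks in a cube of fixed size, whose center depends on $x^0$. By the uniformity in (5), this has probability at most $c'k^{-3/2}$, with $c'$ independent of $x^0$. Choose $K_0$ so that these bounds sum to at most $1/6$ over $k\ge K_0$.

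The ratios $|p_k(h_j)/p_k(h_1)|$ with $k<K_0$ are almost surely finite. So for small $\eta$, with probability at least $5/6$, all entries of $x^k$ except the first have modulus below $c\|x^k\|$ at these times. This excludes success before $K_0$.

Finally, $\mathbf p^k\to0$ almost surely. So for small $\eta$, with probability at least $5/6$, the linear process keeps all multipliers positive. It then coincides with the run, which converges. The claim follows.

*Step 2: a route from the origin.* Choose $\mu<h<t<L$ and put

$$v=\tfrac2N\mathbf 1-e_1,\qquad H=tI-(t-h)vv^T,\qquad z^*=(1,\dots,1,\varepsilon)^T,$$

with $\varepsilon>0$ small. Take $R=I$, $C=H^{1/2}$ and $d=-Hz^*$. Here $v$ is the first column of $V_0$, so $H=V_0\operatorname{diag}(h,t,\dots,t)V_0^T$.

Run (2) from $0$ with the constant step $1/t$. With $\kappa=1-h/t$ and $c_k=\kappa v^T(z^*-z^k)$, the iteration is $z^{k+1}=\Pi(z^*-c_kv)$. We have $c_0=\kappa(1-2(1-\varepsilon)/N)\in(0,1)$. By induction, only the last coordinate can be clipped, and

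$$z^{k+1}=z^*-c_kv+\delta_ke_N,\qquad \delta_k=\max\{0,\,2c_k/N-\varepsilon\},$$

$$c_{k+1}=\kappa(c_k-2\delta_k/N)\in(0,\kappa c_k].$$

No iteration succeeds. At the start, $r_N(0)=t(\varepsilon-2c_0/N)<0$ for small $\varepsilon$. Afterwards, since $H_{1N}>0$,

$$r_1(z^{k+1})=c_kh(2/N-1)-\delta_kH_{1N}<0.$$

Fix $K$ such that $z^*-z^K$ is a positive multiple of $v$ with norm below $\varepsilon/4$.

*Step 3: perturbation.* Consider the problems near this one for which $H$ has simple eigenvalues, with $h_1$ near $h$, the others near $t$, and $V$ near $V_0$. They form a nonempty open set. If the neighborhoods are small enough, continuity gives the following for the run with constant step $1/t$:

- no iteration up to $K$ succeeds;
- $\|z^K-z^*\|<\min_iz_i^*$ and $x_1^K>0$;
- the ratios $|x_j^K|/x_1^K$, for $j\geq 2$, are so small that $(Vx)_1<0$ for every $x$ with $x_1>0$ and ratios no larger;
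- $|1-h_j/t|<1-h_1/t<1$ for $j\ge2$.

After time $K$, the run is therefore linear, and both $\|x^k\|$ and these ratios decrease to zero. It never succeeds, and at some time $K'$ it satisfies (6).

These are strict inequalities involving finitely many steps. They persist when $t_0,\dots,t_{K'-1}$ are close enough to $t$. That event has positive probability, because $t$ lies in the support of $\nu$. Step 1 and the independence of the later steps prove (a).

(b) The pairs $(h_1,h_2)$ with $\gamma(h_2)<\gamma(h_1)<0$ have positive measure. For almost every such pair, almost surely $\mathbf p^k\to0$ and $p_k(h_2)/p_k(h_1)\to0$. Hence there is $M$ such that, for a set of pairs of positive measure, the event

$$\sup_k\big(\|\mathbf p^k\|+|p_k(h_2)/p_k(h_1)|\big)\le M$$

has positive probability.

Take $v_1$ near $(1,-1)^T/\sqrt2$, and let $z^*-\mathbf 1$ be a sufficiently short nonzero vector, sufficiently close in direction to $v_1$. On the above event the projection is never active, and $x_1^kv_1+x_2^kv_2$ always has entries of opposite signs. So the run fails. These conditions describe a set of positive measure of pairs $(H,z^*)$, and hence of problems. ■

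Part (b) includes every stable constant step.

## 5. Step size rules without a threshold

In this section, we remove the threshold and the convergence hypothesis, and then compare with momentum.

### 5.1. A deterministic rule

An arcsine variable is the cosine of a uniform angle, after an affine change of variable. We replace the uniform numbers by the van der Corput sequence $\omega_k=0,\frac12,\frac14,\frac34,\frac18,\dots$, obtained by reflecting the binary digits of $k$ about the binary point. Set

$$t_k=\frac{L+\mu}2-\frac{L-\mu}2\cos\big(2\pi(\omega_k+\tfrac13)\big),\qquad\alpha_k=1/t_k. \tag{7}$$

This ordering follows the idea behind the stable Chebyshev schedules of [12, 13]. The new point is the conclusion about candidate sets.

**Theorem 4.** *Fix $z^0$ and use the steps (7). For almost every problem, with any number of constraints, a convergent run proposes every subset of $\mathcal A^*$ infinitely often and satisfies $\|z^k-z^*\|=O(k^2\rho^k)$.*

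PROOF. Put $\xi(h)=(L+\mu-2h)/(L-\mu)$, so that $\xi(0)=(\rho+\rho^{-1})/2$. Consider a block of $n=2^i$ consecutive indices starting at a multiple of $n$. Its angles in (7) are $\psi+2\pi l/n$, with $0\le l<n$, for some $\psi$. With $T_n$ the Chebyshev polynomial,

$$\prod_{k\text{ in the block}}(1-h/t_k)=\frac{T_n(\xi(h))-\cos n\psi}{T_n(\xi(0))-\cos n\psi}. \tag{8}$$

Indeed, both sides have the same zeros with multiplicity and equal one at $h=0$.

On $[\mu,L]$, the modulus of (8) is at most $4\rho^n/(1-\rho^n)^2$. The first $k$ indices split into at most $1+\log_2k$ such blocks of distinct lengths. Since $\prod_i(1-\rho^{2^i})>0$, we obtain $|p_k(h)|=O(k^2\rho^k)$. The rate now follows from (4).

For the first block of length $2^i$, we have $\psi=2\pi/3$ and $\cos 2^i\psi=-1/2$. Writing $\xi(h_j)=\cos\phi_j$, we find that $\mathbf p^{2^i}$ is a positive multiple of

$$\big(\cos(2^i\phi_j)+\tfrac12\big)_{j=1}^N .$$

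The doubling map of the $N$-torus is ergodic, so almost every $(\phi_j)_j$ has a dense orbit. These vectors are then dense in $[-\frac12,\frac32]^N$, which is a neighborhood of the origin. Thus the limit directions of $\mathbf p^k$ form the whole sphere $\Sigma_N$. Lemma 4 concludes the proof. ■

### 5.2. Enforcing convergence

We do not assume that long steps converge in the presence of the projection. Algorithm 1 inserts short steps to ensure that they do. It uses a constant $\bar L\ge\|G\|$ and the error measure $e(z)=\|z-\Pi(z+r(z))\|$.

**Algorithm 1** Safeguarded POASIM

1. Initialize $z^0$, $k=0$ and $n=0$.
2. If $\mathcal A^k$ passes the optimality test, return the solution.
3. If $e(z^k)\le1/(n+1)$, set $\alpha_k=1/t_n$ and increase $n$ by one. Otherwise, take the short step $\alpha_k=1/\bar L$.
4. Compute $z^{k+1}$ by (2), increase $k$ by one, and go to Step 2.

**Proposition 2.** *Fix $z^0$ and $\bar L$. Let $(t_n)$ be given by (7), or be independent with a stable equalizing law. For almost every problem with $\|G\|\le\bar L$, almost surely in the random case, the run of Algorithm 1 converges and contains finitely many short steps. The conclusions of Theorem 4, respectively Theorem 2 and Corollary 1, hold for this run.*

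PROOF. Repeated short steps converge to $z^*$ and do not increase the distance to it. Each sequence of consecutive short steps therefore ends, and $n\to\infty$.

The map $z\mapsto z-\Pi(z+r(z))$ is piecewise affine, with $z^*$ as its only zero. By Robinson's theorem [17], its inverse is upper Lipschitz at zero. That is, $\|z-z^*\|\le c\,e(z)$ whenever $e(z)$ is small enough. The scheduled steps fix $z^*$ and are uniformly Lipschitz. Hence $z^k\to z^*$.

There are countably many possible finite initial sequences of steps, so Lemma 2 applies to all of them at once. Let $p_n$ denote the product over the first $n$ scheduled steps. In the regime (3), a short step multiplies $x_j^k$ by a number in $[0,1)$. Thus

$$e(z^k)\le c'\max_j|p_n(h_j)|$$

for large $k$, where $n$ is the current counter and $c'$ depends on the run. The right side decays geometrically in $n$. So eventually the condition in Step 3 always holds.

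Consequently, (4) holds with a fixed shift of the index, and the earlier proofs apply. ■

### 5.3. Comparison with momentum

Heavy-ball momentum [18] also removes the threshold. The Nesterov iteration used in the experiments of [1] does not. In both cases we take $z^{-1}=z^0$.

**Proposition 3.**

(a) *Let $0<\beta<1$, $(1-\sqrt\beta)^2\le\alpha\mu$ and $\alpha L\le(1+\sqrt\beta)^2$. Fix $z^0$ and iterate*

$$z^{k+1}=\Pi\big(z^k+\beta(z^k-z^{k-1})+\alpha r(z^k)\big).$$

*For almost every problem, a convergent run proposes every subset of $\mathcal A^*$ infinitely often.*

(b) *Iterate*

$$\hat z^k=z^k+\tfrac{k-1}{k+2}(z^k-z^{k-1}),\qquad z^{k+1}=\Pi\big(\hat z^k+r(\hat z^k)/\|G\|\big).$$

*Consider problems with exactly two constraints, both active inequalities, and $H_{12}>0$. For almost every such problem and almost every start near $z^*$, the run converges and $\mathcal A^k\neq\mathcal A^*$ for all $k\ge1$.*

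PROOF. (a) The proofs of Lemmas 1 and 2 apply, and the recursion in (3) becomes

$$x_j^{k+1}=(1+\beta-\alpha h_j)x_j^k-\beta x_j^{k-1}.$$

For large $k$, therefore, $x_j^k=a_j\beta^{k/2}\cos(k\phi_j+\psi_j)$, with $a_j\ne0$ and $2\sqrt\beta\cos\phi_j=1+\beta-\alpha h_j$. For almost every spectrum, $\phi_1,\dots,\phi_N,\pi$ are rationally independent. By Kronecker's theorem, every unit vector is a limit direction of $x^k$. Hence $Ux^k$ visits every open orthant infinitely often.

(b) Let $h_1<h_2=\|G\|$. Since $H_{12}>0$, the entries of $v_1$ have opposite signs. While the projection is inactive, we have for $k\ge1$

$$x_2^k=0,\qquad x_1^k=f_k(h_1/h_2)\,x_1^0,$$

where $f_k$ is a polynomial with $f_k(0)=1$. The coefficients of the recurrence for $f_k$ converge, and the limiting characteristic roots have modulus $\sqrt{1-h_1/h_2}<1$. Hence $f_k(h_1/h_2)\to0$. For starts near $z^*$, the projection is thus never active and the run converges.

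Outside a countable set of ratios $h_1/h_2$, no $f_k$ vanishes. If $x_1^0\ne0$, every residual with $k\ge1$ is then a nonzero multiple of $v_1$, and so has a negative entry. ■

**Remark 1.** None of the positive results gives a polynomial bound, and no fixed step sequence can give one for all starts. Take a problem whose $m$ constraints are all active inequalities. Suppose that the run satisfies $\|z^k-z^*\|<\min_iz_i^*$ throughout and has no zero residual entry.

For a diagonal sign matrix $D$, replace $C$ by $DC$, $d$ by $-DHDz^*$, and $z^0-z^*$ by $D(z^0-z^*)$. The residuals become $Dr(z^k)$. Each distinct candidate set of the original run then corresponds to success for exactly one of these $2^m$ problems. On average over them, at least $(2^m+1)/2$ distinct sets are tested.

The same reflections replace $V$ by $DV$. For $m\ge3$, at most $\binom m3(m^2-m+2)$ of the $2^m$ problems have $s(\mathcal A^*)\le3$. For large $m$, the obstruction behind Theorem 3(a) is therefore the typical case.

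## 6. Conclusion

For almost every nondegenerate problem with spectrum in the given interval, we have determined the candidate sets that equalizing random steps propose infinitely often on convergent runs. They are the sign patterns of combinations of at most three eigenvectors. This guarantees termination of POASIM with up to six binding constraints, and not with seven. Other stable independent rules, and Nesterov's iteration, can fail with two. The safeguarded deterministic rule (7) has the same asymptotic rate as arcsine steps and terminates with any number of constraints.

Two questions remain. Theorem 2 gives an exact criterion for recurrence of the optimal active set, but we do not know whether five or six active inequalities always meet it when arbitrarily many equalities are present. Adaptive rules, such as that of Barzilai and Borwein, are also outside our analysis.
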